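\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\US}{\mathsf{US}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\UT}{\mathcal{U}^{\triangle}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}

\title{Without Support, Constant-phase Sparse Matrix Multiplication
Has Exponent 2 in the Low-bandwidth Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the low-bandwidth model, each of $n$ machines sends and receives one
$O(\log n)$-bit message per round. We consider products of $n\times n$ matrices
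in which both factors, and the set of requested outputs, have at most $d$ entries
per row and column. Gupta, Suomela, and Vahidi (2026) solved this problem in
$O(d^{3/2})$ rounds, grouped into a constant number of phases (supersteps), when
the sparsity patterns are public. They asked whether this \emph{support} can be
removed.

We prove that with a constant number of phases it cannot. For every constant $q$
there is an $\alpha>0$ such that, for $\log^2 n\le d\le n^{\alpha}$, every
$q$-phase algorithm without support needs $\Omega(d^2/\log n)$ rounds. The bound
is unconditional and holds over every nontrivial semiring, including fields. It
allows arbitrary coding, arbitrary choice of recipients, and bounded-error
randomization, provided that the bandwidth limits are never exceeded.

We also show that if the Boolean product of the two input patterns has at most
$D$ entries per row and column, where $d\le D\le d^2$, then $\tO((dD)^{2/3})$
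rounds suffice without support, deterministically and with polylogarithmically
many phases. For $D=d$ the exponent is $4/3$.
\end{abstract}

\section{Introduction}

A parallel algorithm for sparse matrix multiplication has two jobs. It has to find
out which entries must meet, and it has to bring them together. If one sparsity
pattern is used many times, the first job can be done in advance. If the pattern
is part of the data, as when we look for triangles in a graph, both jobs cost
communication. This work addresses the following question:
\begin{quote}
How much more communication is needed when the sparsity pattern is not known in
advance?
\end{quote}

We use the setting of \cite{ghkss,gkssv,gsv}:
\begin{itemize}
  \item There are $n$ machines, each of which can send and receive one word per
  round.
  \item The $n\times n$ matrices $A$ and $B$ have at most $d$ nonzeros in any row
  or column.
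  \item At most $d$ entries in any row or column of $X=AB$ are requested.
  \item Machine $i$ starts with row $i$ of the input and ends with row $i$ of the
  output.
\end{itemize}
The trivial algorithm moves $d^2$ words per machine. With \emph{support}, that is,
when the positions of the nonzeros and of the requested entries are public, Gupta,
Suomela, and Vahidi~\cite{gsv} need only $O(d^{3/2})$ rounds. Their algorithm is
also shallow. It can be arranged in four \emph{phases}, where a phase is a batch
of messages that are all determined when the batch starts. Their first open
question is whether $O(d^{3/2})$ rounds suffice without support for $d=n^\alpha$
with fixed $0<\alpha<2/3$.

For algorithms whose number of phases is a constant independent of $\alpha$, we
answer in the negative. Once $\alpha$ is small enough, such an algorithm needs
\textbf{\boldmath $\Omega(d^2/\log n)$ rounds} (Theorem~\ref{thm:lower}). Within
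this class, the trivial algorithm is therefore optimal in communication up to a
logarithmic factor, and the support is worth a factor of
$\Omega(\sqrt d/\log n)$.

The theorem places no restriction on the contents of the messages. They may be
hashes, sketches, or linear combinations as in fast matrix multiplication.
Recipients may be computed in any way, and silence may carry information. The
algorithm may be randomized and err with probability $1/3$, as long as it always
respects the bandwidth limits. To our knowledge, this is the first unconditional
lower bound polynomially above $d$ for this problem that allows arbitrary messages
over several phases.

Our hard inputs look locally like trees, so the full product has about $d^2$
entries per row. If the pattern of the full product has only $D$ entries per row
and column, we give a deterministic algorithm that needs no support and runs in
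\textbf{\boldmath $\tO((dD)^{2/3})$ rounds} and polylogarithmically many phases
(Theorem~\ref{thm:upper}). For inputs with $D\le d^{5/4-\varepsilon}$, this
answers the question of \cite{gsv} positively for every $\alpha$. For $D=d$ it
gives exponent $4/3$, the same as the dense semiring algorithm of \cite{ckklps}.

\paragraph{Open questions for future work.}
We do not settle the question of \cite{gsv} for all algorithms.
Theorem~\ref{thm:lower} says nothing if the number of phases may grow quickly as
$\alpha$ decreases, as it does in algorithms that sort. Some restriction of this
kind is hard to avoid: extending the theorem to $O(1/\alpha)$ phases, for every
hidden constant, would give a superlinear lower bound for logarithmic-depth
circuits (Observation~\ref{obs:barrier}), a problem that goes back to
Valiant~\cite{valiant77}. Our proof reaches $\Omega(\sqrt{\log(1/\alpha)})$
phases. Can it be pushed to $\Omega(1/\alpha)$? A second question is whether the
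bound holds for randomized algorithms that may overload a machine with small
probability, such as those that choose recipients by hashing.

\paragraph{Overview of prior work and the new results.}
Table~\ref{tab:results} lists the bounds that are stated in terms of the sparsity.
For large $d$ there is also an $O(dn^{1/3})$-round algorithm~\cite{cdkl}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lcll@{}}
\toprule
Result & Support & Setting & Bound\\
\midrule
Trivial & no & $2$ phases & load $O(d^2)$\\
Gupta et al.\ (2022) \cite{ghkss} & yes & & $O(d^{1.927})$\\
Gupta et al.\ (2025) \cite{gkssv} & yes & & $O(d^{1.867})$\\
Gupta et al.\ (2026) \cite{gsv} & yes & $4$ phases & $O(d^{3/2})$\\
\midrule
\textbf{Theorem~\ref{thm:lower}} & no &
  $q=O(1)$ phases, $\log^2n\le d\le n^{\alpha_q}$ & $\Omega(d^2/\log n)$\\
\textbf{Theorem~\ref{thm:upper}} & no &
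  product pattern uniformly $D$-sparse & $\tO((dD)^{2/3})$\\
\bottomrule
\end{tabular}
\caption{Bounds for uniformly $d$-sparse matrix multiplication over semirings.
The first row counts words per machine, and the other rows count rounds.}
\label{tab:results}
\end{table}

Polynomial lower bounds are known in all-to-all models for triangle
listing~\cite{sw} and for rectangular products~\cite{rect}. They use the fact that
the output is large. In our hard inputs, it is already hard for each machine to
learn one bit, namely whether it lies in a triangle.

The closest techniques come from triangle detection in the CONGEST model, where
messages travel only along edges of the input graph. With maximum degree $d$, one
round requires $\Omega(d)$ bits per edge~\cite{ackl,fgko}. Assadi and
Sundaresan~\cite{as} gave the first multi-round bound for randomized algorithms.
Danieli and Waizer~\cite{dw} then showed that a triangle looks like a tree if
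each edge carries $o(\sqrt d)$ bits. This threshold corresponds to $d^{3/2}$ bits
per machine, so it stops just short of a separation from \cite{gsv}. Step~4 of our
proof borrows from \cite{dw} the comparison with a tree, the ``prediction budget''
inequality, and the method of bounding the variation distance by local terms. We
replace their pinning argument by an induction on time, which raises the threshold
to $o(d)$ for a constant number of rounds. Steps~1--3 handle all-to-all
communication.

\section{Preliminaries}

\subsection{Model and Problem Definitions}

There are $n$ machines, named by $[n]=\{1,\dots,n\}$, with unlimited memory and
computing power. We write $\tO$ to hide factors polylogarithmic in $n$.

\subparagraph{Communication.}
In one round, each machine sends at most one message of $O(\log n)$ bits, to any
machine, and receives at most one. As in \cite{gsv,sw}, an algorithm that can
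exceed these limits is invalid. A randomized algorithm may use shared coins. It
must respect the limits for all inputs and coins, and on every input it must be
correct with probability at least $2/3$.

\subparagraph{Phases and load.}
An algorithm has \emph{$q$ phases and load $L$} if it consists of $q$ supersteps
\cite{valiant90} of the following form. Every machine chooses at most $L$ messages
and their recipients as a function of its \emph{state}, which consists of its
name, its input, the coins, and all messages received so far with their senders.
The messages are then delivered. For all inputs and coins, no machine receives
more than $L$ messages in a phase.

A $T$-round algorithm has $q$ phases if its rounds split into $q$ intervals such
that whatever a machine sends in an interval is determined at the start of that
interval. After appending the round number to each message, it is an algorithm
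with $q$ phases and load $T$. Lower bounds on the load thus apply to rounds.

\subparagraph{Problem.}
Let $\US(d)$ be the set of $n\times n$ zero-one matrices with at most $d$ ones in
every row and column. An instance has masks $\bar A,\bar B,\bar X\in\US(d)$ and
matrices $A,B$ that vanish outside $\bar A,\bar B$. The entries come from a
semiring with $1\ne0$, and entries, products, and partial sums fit in a message.
Machine $i$ must output $(AB)_{ik}$ for every $k$ with $\bar X_{ik}=1$.

\subparagraph{Setting without support.}
Machine $i$ initially knows $n$, $d$, and row $i$ of $A,B,\bar A,\bar B,\bar X$.
In the trivial algorithm, machine $i$ asks every $j$ with $\bar A_{ij}=1$ for row
$j$ of $B$. This takes two phases and load $d^2$.

\subsection{Observations and Toolbox}

We use entropy $H$, mutual information $I$, and Pinsker's inequality in the form
that the total variation distance is at most the square root of the
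Kullback--Leibler divergence. We also use the following standard fact.

\begin{observation}[rectangle property]\label{obs:rect}
Suppose that parties with independent random inputs run a deterministic protocol.
A transcript occurs if and only if every party, when fed its incoming messages from
that transcript, sends its outgoing messages from that transcript. Hence the
probability of a transcript is a product with one factor per party. Given the
transcript, the inputs remain independent, each conditioned only on its own event.
\end{observation}

A public communication pattern of load $L$ can be scheduled in $L$ rounds by edge
coloring~\cite{gsv}. The next observation is a circuit simulation in the style of
\cite{dko,rvw}.

\begin{observation}[circuit barrier]\label{obs:barrier}
Fix $\alpha,\varepsilon>0$ and let $d=n^\alpha$. Suppose that the problem over the
Boolean semiring, with rows written as lists, has fan-in-two circuits of linear
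size and depth $O(\log n)$. Then it can be solved without support in
$O(1/(\alpha\varepsilon))$ phases and $\tO(d^{1+\varepsilon})$ rounds.
\end{observation}
\begin{proof}
We may assume fan-out two, at a constant factor in size and depth~\cite{hkp}. Give
each machine $O(d\log n)$ gates, and cut the circuit into slabs of
$\lfloor\varepsilon\log_2 d\rfloor$ levels. A gate is determined by at most
$d^\varepsilon$ values from earlier slabs, and a value is needed by
$O(d^\varepsilon)$ gates. So each slab is one phase with a public pattern of load
$\tO(d^{1+\varepsilon})$.
\end{proof}

The remaining two tools are standard and are used only in Section~\ref{sec:upper}.
A \emph{record} has $O(\log n)$ bits, including a key.

\begin{lemma}[sorting and joining]\label{lem:tools}
If every machine holds $\tO(\Lambda)$ records, each of the following can be done
deterministically in $\tO(\Lambda)$ rounds and polylogarithmically many phases:
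\begin{enumerate}
  \item[(a)] sort the records, and compute prefix sums within each group of equal
  keys;
  \item[(b)] given two lists, form all pairs with equal keys, if there are
  $\tO(n\Lambda)$ such pairs;
  \item[(c)] gather each group of equal keys on one machine, if all groups have
  size $O(\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Pad all machines to the same number of records. For (a), run Batcher's sorting
network with every comparator replaced by merging and splitting two
blocks~\cite{knuth}, and compute prefix sums on a binary tree. To replicate each
record a given number of times, compute its first position by a prefix sum, sort
it together with numbered placeholders, and copy it forward by another prefix
computation. For (b), suppose that a key has $s$ records in the first list and
$s'$ in the second. Replicate these $s'$ and $s$ times, respectively, label the
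copies by $[s]\times[s']$, and sort. For (c), pad to at least the group size and
sort; every group then lies on at most two consecutive machines. All communication
patterns are public.
\end{proof}

\begin{lemma}[hitting set]\label{lem:hit}
Suppose that the machines hold at most $n$ subsets of $[n]$, each of size at least
$a$ and each stored on one machine. In $O(\log^3n)$ rounds they can
deterministically agree on a set of size $O((n/a)\log n)$ that meets all of them.
\end{lemma}
\begin{proof}
We follow Luby's method~\cite{luby}, and may assume $a>8$. Sample elements pairwise
independently with a probability in $[4/a,8/a]$, using a seed of $O(\log n)$ bits.
By Chebyshev's inequality, each set is missed with probability at most $1/4$. So
the fraction of missed sets plus $a/(32n)$ times the sample size has expectation
at most $1/2$. Fix the seed bit by bit without increasing this expectation; each
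bit costs one global sum and a broadcast. The sample has at most $16n/a$ elements
and meets at least half of the sets. Repeat on the others $O(\log n)$ times.
\end{proof}

\section{Quadratic Lower Bound without Support}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every constant $q$ there is an $\alpha_q=2^{-O(q^2)}$ with the following
property. For $\log^2n\le d\le n^{\alpha_q}$, every $q$-phase algorithm for
uniformly $d$-sparse matrix multiplication without support has load
$\Omega(d^2/\log n)$, and hence needs $\Omega(d^2/\log n)$ rounds. This holds over
every semiring with $1\neq0$, and also for randomized algorithms that have error
at most $1/3$ and never exceed their load.
\end{theorem}

\subsection{Overview}

We multiply the adjacency matrix of a graph by itself and request the entries at
its edges. The graph has one triangle and otherwise looks locally like a
$d$-regular tree. We show that a vertex of the triangle behaves almost like any
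other vertex.

\paragraph{Step 1.~Confine the messages.}
No machine may ever be overloaded, so the ways in which it can receive a message
must overlap. This yields a fixed graph $F$ of degree $\poly(d)$ such that every
message spans a constant distance in the union of $F$ and the input graph.

\paragraph{Step 2.~Unfold the network.}
A randomly labeled input graph is unrelated to $F$. Locally, the union therefore
looks like a tree of copies of $F$, joined by the input edges.

\paragraph{Step 3.~Route through the input edges.}
A sender knows the name of the recipient, but perhaps not where it lies in this
tree. We show that the earlier traffic on an edge reveals whether the name lies
beyond it. This gives a protocol in which each input edge carries $O(L/d)$
messages on average.

\paragraph{Step 4.~Hide the triangle.}
If an edge carries $o(d)$ bits, its traffic says little about the replies on most
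other edges at the same vertex. We deduce that closing a triangle goes unnoticed.

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an algorithm with $q$ phases and load $L$. We may assume $d\le L\le d^2$. For
larger $L$ there is nothing to prove. For smaller $L$ we use $d$ as the load, and
the conclusion then contradicts $d\ge\log^2n$. Set
\[
  r=2^q,\qquad R=(r+1)^2,\qquad \ell=(2q+4)R .
\]
Hidden constants depend only on $q$ and the constant in the message size. Every
quantity written as $\poly(d)$ has degree $2^{O(q^2)}$, and we choose $\alpha_q$
so that all of them are $o(\sqrt n)$.

\paragraph{The hard input.}
A graph on $[n]$ of maximum degree at most $d$ defines the instance in which $A$,
$B$, and all three masks are its adjacency matrix. A machine \emph{accepts} if it
outputs a nonzero entry. If the graph has exactly one triangle, all requested
entries are $0$ or $1$, and in a correct run exactly the vertices of the triangle
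accept.

By Erd\H{o}s and Sachs~\cite{es}, there is a connected $d$-regular graph $\Gamma$
with girth greater than $2\ell$ and $d^{O(\ell)}$ vertices. Let $\Gamma^\triangle$
be a triangle with trees of depth $\ell$ attached, so that all vertices at distance
less than $\ell$ from the triangle have degree $d$. Let $h=\poly(d)$ bound the
sizes of both graphs. The $n$-vertex graph $G_0$ consists of $\Gamma^\triangle$,
as many copies of $\Gamma$ as fit, and fewer than $h$ isolated vertices. The input
$G$ is $G_0$ with the names $[n]$ assigned by a uniformly random bijection.

\subsubsection{Step 1.~Confine the messages.}

To \emph{open} a vertex means to reveal its connected component in $G$. The
vertices of revealed components are \emph{frozen}. A graph on $[n]$ is
\emph{consistent} if it has maximum degree at most $d$ and every revealed component
is one of its components. The next proof uses the maximal disjoint family argument
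from the sunflower lemma~\cite{er}.

\begin{lemma}[locality]\label{lem:local}
Fix the coins. There is a deterministic procedure that adaptively opens at most
$n/(100h)$ vertices and outputs a graph $F$ on $[n]$ of maximum degree $\poly(d)$
with the following property. On every consistent input $G'$, every message joins
two machines at distance at most $r$ in $G'\cup F$.
\end{lemma}
\begin{proof}
We build $F_0\subseteq\dots\subseteq F_q=F$, starting with the empty graph. The
invariant is that on consistent inputs $G'$, a message of phase $t'\le t$ spans
distance at most $2^{t'}$ in $G'\cup F_t$. Opening further vertices preserves this.

Suppose that $F_t$ is built, and put $\rho=2^{t+1}-2$. Induction over the first $t$
phases gives:
\begin{itemize}
\item[$(*)$] If consistent graphs $G'$ and $G''$ give the same input to all
machines within distance $\rho$ of $v$ in $G'\cup F_t$, then $v$ has the same state
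after phase $t$ on both.
\end{itemize}
Let $C(G',v)$ be the set of currently unfrozen vertices within distance $\rho+1$ of
$v$ in $G'\cup F_t$, and let $s=\poly(d)$ bound its size. A shortest path from $v$
to a nearest unfrozen vertex uses only revealed edges and edges of $F_t$. So for
fixed $v$, either $C(G',v)$ is empty for all consistent $G'$, or all these sets
have a common vertex.

Process the recipients $u=1,\dots,n$ in turn. Choose a maximal family of pairs
$(G_p,v_p)$ such that $G_p$ is consistent, $v_p$ sends to $u$ in phase $t+1$ on
input $G_p$, and the sets $C_p=C(G_p,v_p)$ are nonempty and pairwise disjoint. By
the previous paragraph, the $v_p$ are distinct.

The family has at most $L$ pairs. Indeed, let $G^*$ consist of the revealed
components and, for each $p$, the edges of $G_p$ inside $C_p$. This graph is
consistent. It gives the same input as $G_p$ to every machine within distance
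$\rho$ of $v_p$ in $G_p\cup F_t$, since such a machine is either frozen or lies in
$C_p$ together with its neighbors in $G_p$. By $(*)$, all the $v_p$ send to $u$ on
input $G^*$.

Call the at most $Ls$ vertices of $\bigcup_pC_p$ the \emph{anchors} of $u$, and
join $u$ to them in $F_{t+1}$. Then open every unfrozen vertex that has now been an
anchor $100qhLs$ times in this stage. Over all $u$, we open at most $n/(100qh)$
vertices, and degrees grow by at most $Ls+100qhLs$.

Finally, consider the machines $v$ whose sets $C(G',v)$ are now empty. By $(*)$,
they send the same messages in phase $t+1$ on all consistent inputs. Join them to
their recipients in $F_{t+1}$. This increases degrees by at most $2L$.

To check the invariant, let $G'$ be consistent at the end of the stage, and let $v$
send to $u$ in phase $t+1$. If $C(G',v)$ is empty, then $v$ and $u$ are adjacent.
Otherwise $C(G',v)$ was also nonempty when $u$ was processed, and $G'$ was
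consistent then. By maximality, this set contained an anchor of $u$. So the
distance from $v$ to $u$ is at most $\rho+2=2^{t+1}$.
\end{proof}

At most $n/100$ vertices become frozen. Each opening reveals $\Gamma^\triangle$
with probability at most $h/(0.99n)$, so it is revealed with probability at most
$1/99$ in total. Hence we can fix the coins and the revealed components so that
$\Gamma^\triangle$ is not revealed and
\begin{equation}\label{eq:success}
  \text{the algorithm is correct on $G$ with conditional probability at least }0.65.
\end{equation}
We keep this conditioning from now on. Let $W$ be the set of unfrozen names, so
$|W|\ge0.99n$. These names are assigned uniformly at random to the remaining
vertices of $G_0$. We add the revealed edges to $F$.

\subsubsection{Step 2.~Unfold the network.}

A \emph{sheet} is a copy of $F$. Its vertices are \emph{nodes}, and each node
carries its name from $[n]$. Take the infinite $d|W|$-regular tree and put a sheet
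at each vertex. The edges of the tree are \emph{links}. Independently, each sheet
attaches its links to its nodes with names in $W$, uniformly at random and with $d$
links per node. Call this random network $\U$. Distances count both sheet edges and
links, so balls of constant radius have size $\poly(d)$.

Cutting a fixed link leaves two independent, identically distributed pieces. We
call such a piece a \emph{branch}, and the endpoint of the cut link its
\emph{entry}.

The \emph{root} of $\U$ is a uniformly random node with a name in $W$ in a fixed
sheet. Number its links $1,\dots,d$ at random. Cutting links $1$ and $2$ leaves
three independent pieces: two branches, and the piece containing the root, which
we call a \emph{corner}. The root is the entry of the corner. A corner with a
branch attached to one of its two cut links is again a branch.

Let $\UT$ consist of three independent corners whose cut links are joined into a
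triangle. Its root is the entry of the first corner.

We say that $\U$ or $\UT$ \emph{matches} $G$ if
\begin{itemize}
  \item the nodes within distance $\ell$ of the root have distinct names, and
  \item for every node at distance less than $\ell$ with a name $v\in W$, the names
  across its links are the neighbors of $v$ in $G$.
\end{itemize}
In that case paths lift: if a node $z$ is within distance $\ell-r$ of the root,
every machine within distance $r$ of its name in $G\cup F$ is the name of a node
within distance $r$ of $z$.

\begin{lemma}[coupling]\label{lem:couple}
Each of $\U$ and $\UT$ can be coupled with $G$ so that it matches $G$ with
probability $1-\poly(d)/n$. In these couplings, the root of $\U$ is named after a
vertex outside the triangle, and the root of $\UT$ after a vertex of the triangle.
\end{lemma}
\begin{proof}
Associate the root with a vertex of an unrevealed copy of $\Gamma$, or of the
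triangle, respectively. Reveal its name, which is uniform in $W$. Explore the ball
of radius $\ell$ breadth first, and reveal the assignment of names as needed.

When we reach a new sheet through a link, we reveal the name of the corresponding
neighbor in $G_0$. It is uniform among the unused names, so it can be coupled with
the uniform element of $W$ that names the new node, except with probability
$\poly(d)/n$. We abort if this fails, or if the name is within distance $2\ell$ in
$F$ of the name at which an earlier sheet was entered.

When we reach a new node with a name in $W$ through a sheet edge, we reveal the
vertex of $G_0$ that has this name. We abort unless it lies in a copy of $\Gamma$
that has not been touched yet.

There are $\poly(d)$ steps, and each aborts with probability $\poly(d)/n$. If none
does, the explored parts of different sheets have disjoint sets of names. Moreover,
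each component is entered once, and up to depth $\ell$ it has the same shape as the
corresponding links.
\end{proof}

\subsubsection{Step 3.~Route through the input edges.}

We now define a protocol on both $\U$ and $\UT$. Every node runs the algorithm as
the machine with its name. Its input is the set of names across its links, or the
revealed input if its name is frozen. In a state that occurs on no legal input, it
sends nothing and rejects. Thus every node sends at most $L$ messages per phase.

Communication inside a sheet is free, and communication over links proceeds in
synchronous \emph{steps}. In step $0$, the endpoints of each link exchange their
names. Each phase then takes $r$ steps, so the last step is $S=qr$. A message
travels as a \emph{packet} that also contains the names of its sender and
recipient. A packet for the name $u$ that is at a node $z$ is handled as follows.
\begin{enumerate}
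  \item If the node named $u$ in the sheet of $z$ is within distance $r$ of $z$,
  deliver the packet to it.
  \item Otherwise, consider the links that leave this sheet from a node within
  distance $r$ of $z$. If exactly one of them \emph{predicts} $u$ and the phase has
  a step left, the packet crosses that link in the next step.
  \item Otherwise, the packet is \emph{dropped} at $z$.
\end{enumerate}
Prediction depends only on the transcript of the link so far. Feed the outgoing
messages of this transcript to a random branch, and condition on the branch giving
the recorded replies. The link predicts $u$ if, with conditional probability at
least $n^{-1/2}$, the branch has a node named $u$ within distance $r$ of its entry.
If the condition has probability zero, the link predicts nothing. This definition
is not circular, since the replies depend only on the rules for earlier steps.

Every packet stays within distance $r(r+1)+r<R$ of its sender. We call a node
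\emph{faithful} if it has the same state as the machine with its name has on
input $G$.

\begin{lemma}\label{lem:faithful}
Suppose that the network matches $G$, and let $m\le\ell-2R$. Suppose that at the
start of a phase all nodes within distance $m$ of the root are faithful, and that
none of their packets of this phase is dropped. Then at the end of the phase all
nodes within distance $m-R$ are faithful.
\end{lemma}
\begin{proof}
Let $z$ be within distance $m-R$ of the root, and let $u$ be its name. The packets
delivered to $z$ come from faithful nodes with distinct names, so they are real
messages to $u$. Conversely, consider a real message to $u$. By
Lemma~\ref{lem:local}, its sender is the name of a node within distance $r$ of $z$.
That node is faithful and sends the packet. The packet is delivered to a node named
$u$ within distance $\ell$ of the root, and this node is $z$.
\end{proof}

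A corner is \emph{quiet} if no packet is ever dropped at any of its nodes within
distance $(q+1)R$ of its entry.

\begin{lemma}[routing]\label{lem:route}
In $\U$, with probability $1-o(1)$, the corner is quiet and the root is faithful at
the end.
\end{lemma}
\begin{proof}
Direct a link from its \emph{near} branch to its \emph{far} branch. Let $Y$ be the
set of names in the far branch within distance $r$ of its entry. Call the directed
link \emph{bad} if, at some step,
\begin{enumerate}
  \item[(i)] a packet in the near sheet, within distance $r$ of the near entry, is
  addressed to a name in $Y$ that the link does not predict; or
  \item[(ii)] the link predicts the name of a node of the near branch within
  distance $2r$ of the near entry.
\end{enumerate}
Fix a link and a step, and condition on the near branch and the transcript so far.
By Observation~\ref{obs:rect}, the far branch has exactly the distribution used to
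define prediction. The $\poly(d)$ packets near the link are determined, so (i) has
probability at most $\poly(d)\,n^{-1/2}$. Whether (ii) holds is also determined. If
it does, then with conditional probability at least $n^{-1/2}$ some name occurs
twice within distance $2r$ of the near entry. By Lemma~\ref{lem:couple}, such a
repetition has probability $\poly(d)/n$. So (ii) also has probability at most
$\poly(d)\,n^{-1/2}$.

Next, count the pairs of a node and a bad link whose near entry is within distance
$\ell$ of it. Any two sheets are exchanged by an automorphism of the tree, which
preserves the distribution of $\U$. So the expected number of pairs whose node lies
in a given sheet equals the expected number of pairs whose link leaves that sheet.
The latter is at most $d|W|\poly(d)\,n^{-1/2}$. Dividing by $|W|$, we see that with
probability $1-o(1)$ there is no bad link within distance $\ell$ of the root.
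Assume this, and assume that $\U$ matches $G$.

Consider a packet sent by a faithful node within distance $\ell-2R$ of the root. By
Lemma~\ref{lem:local}, it is addressed to the name $u$ of a node $z'$ within
distance $r$. Let $z$ be its current position. If $z'$ is in the sheet of $z$, the
packet is delivered. Otherwise rule~1 does not apply, since names are distinct. The
first link on a shortest path from $z$ to $z'$ predicts $u$, by~(i). Every other
link considered in rule~2 has $z'$ in its near branch within distance $2r$ of the
entry, so by~(ii) it does not predict $u$. Hence the packet moves along the path to
$z'$ and is delivered within $r$ steps.

Initially, all nodes within distance $\ell-2R=(2q+2)R$ are faithful. By
Lemma~\ref{lem:faithful} and induction, the nodes within distance $(q+2)R$ remain
faithful, and none of their packets is dropped. No other packet comes within
distance $(q+1)R$ of the root.
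\end{proof}

\begin{lemma}[traffic]\label{lem:traffic}
In $\U$, the transcript of a link has entropy at most $\beta=O((L/d)\log n)$.
\end{lemma}
\begin{proof}
By symmetry, in a given step all directed links carry the same expected number of
packets. In the first step of a phase at most $nL$ packets leave a sheet, so this
number is at most $nL/(d|W|)\le 2L/d$. In a later step of the phase, only packets
that entered the sheet in the previous step can leave, so the number does not grow.
Packets have $O(\log n)$ bits, and there are $O(1)$ steps. The transcript therefore
has a prefix-free encoding of expected length $O((1+L/d)\log n)$.
\end{proof}

\subsubsection{Step 4.~Hide the triangle.}

\begin{lemma}\label{lem:hide}
Let $\delta=\sqrt{S\beta/(d-1)}$. The joint distributions of a corner and the
transcripts of its two cut links, in $\U$ and in $\UT$, have total variation
distance at most $2^{S+2}\delta$.
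\end{lemma}
\begin{proof}
Let $\varepsilon_\tau$ be the distance between the two distributions of the
transcripts up to step $\tau$, with $\varepsilon_{-1}=0$. By symmetry, it is the
same for all three corners and both numberings of their links. By
Observation~\ref{obs:rect}, given these transcripts, the corner has the same
conditional distribution in both networks. So including the corner does not
increase the distance, and it suffices to prove
\begin{equation}\label{eq:rec}
  \varepsilon_\tau\le2(\delta+\varepsilon_{\tau-1})\qquad(0\le\tau\le S).
\end{equation}

Fix $\tau$. Write $x_{c,s}$ and $y_{c,s}$ for the outgoing and incoming messages on
link $c$ of the entry in step $s$. Let $b(x\,\|\,y)$ be the probability that a
branch sends the sequence $x$ when fed the sequence $y$. Define
$f(x_1,x_2\,\|\,y_1,y_2)$ in the same way for a corner, with all sequences running
up to step $\tau$. A message depends only on earlier steps, so $f$ is a function of
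the \emph{view}
\[
  V=(Z,\,x_{2,\le\tau},\,y_{2,<\tau}),\qquad\text{where }
  Z=(x_{1,\le\tau},\,y_{1,<\tau}).
\]
Let $P$ denote probability in $\U$. There the two transcripts have distribution
\begin{equation}\label{eq:null}
  f(x_1,x_2\,\|\,y_1,y_2)\;b(y_1\,\|\,x_1)\;b(y_2\,\|\,x_2).
\end{equation}

\paragraph{One link says little about the replies on another.}
Fix a step $s$. For $c=2,\dots,d$, let $M_c=(x_{c,\le s},y_{c,<s})$. Put
$M=(M_2,\dots,M_d)$ and $y=(y_{2,s},\dots,y_{d,s})$. Apply
Observation~\ref{obs:rect} to these $d-1$ branches and the rest of $\U$. Given $M$,
the replies $y_{c,s}$ are independent, and the distribution of $y_{c,s}$ depends
only on $M_c$. Therefore
\[
  \sum_{c=2}^d I(y_{c,s};Z\mid M_c)
  = H(y\mid M)-\sum_{c=2}^dH(y_{c,s}\mid M_c,Z)
  \le H(y\mid M)-H(y\mid M,Z)\le H(Z).
\]
We have $H(Z)\le\beta$ by Lemma~\ref{lem:traffic}, and the terms on the left are
equal by symmetry. So
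\begin{equation}\label{eq:info}
  I(y_{2,s};Z\mid x_{2,\le s},y_{2,<s})\le\beta/(d-1).
\end{equation}

\paragraph{A substitute for the corner.}
Define
\[
  \kappa_Z(x_2\,\|\,y_2)=\prod_{s\le\tau}P(x_{2,s}\mid Z,x_{2,<s},y_{2,<s}),
  \qquad
  g(V)=b(x_1\,\|\,y_1)\,\kappa_Z(x_2\,\|\,y_2),
\]
using an arbitrary distribution wherever the condition has probability zero. For
every fixed $Z$, the function $\kappa_Z$ is a randomized strategy that chooses each
message on link $2$ from the earlier steps on that link. Thus $g$ describes a party
that first completes its conversation on link $1$, as a branch would, and only then
starts on link $2$.

Since a corner with a branch attached is a branch,
$P(Z)=b(x_1\,\|\,y_1)\,b(y_{1,<\tau}\,\|\,x_1)$. Also,
$b(y_{2,<\tau}\,\|\,x_2)=\prod_{s<\tau}P(y_{2,s}\mid x_{2,\le s},y_{2,<s})$. Hence
\[
  P'(V)=g(V)\,b(y_{1,<\tau}\,\|\,x_1)\,b(y_{2,<\tau}\,\|\,x_2)
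\]
is a probability distribution, and whenever $P(V)>0$ the chain rule gives
\[
  \frac{f(V)}{g(V)}=\frac{P(V)}{P'(V)}
  =\prod_{s<\tau}\frac{P(y_{2,s}\mid Z,x_{2,\le s},y_{2,<s})}
                      {P(y_{2,s}\mid x_{2,\le s},y_{2,<s})}.
\]
By \eqref{eq:info}, the divergence of $P$ from $P'$ is at most $S\beta/(d-1)$. Put
$\phi(V)=\max\{0,1-g(V)/f(V)\}$, with $\phi=0$ where $f=0$. The total variation
distance between $P$ and $P'$ equals $\E_{\U}\,\phi$, so $\E_{\U}\,\phi\le\delta$
by Pinsker's inequality. The view is determined by the corner and its transcripts
up to step $\tau-1$, and $0\le\phi\le1$. So every corner of $\UT$ satisfies
\begin{equation}\label{eq:phi}
  \E_{\UT}\,\phi\le\delta+\varepsilon_{\tau-1}.
\end{equation}

\paragraph{Closing the triangle.}
Let $V_1,V_2,V_3$ be the views of the three corners of $\UT$. For corners $2$ and
$3$, let link $1$ be the link to corner $1$. The three transcripts up to step
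$\tau$ have distribution $f(V_1)f(V_2)f(V_3)$. Compare it with
\[
  Q=f(V_1)\,g(V_2)\,g(V_3).
\]
Fix the two transcripts of corner $1$, and sum $Q$ over the transcript between
corners $2$ and $3$. Only the two factors $\kappa$ depend on it. They are two
strategies talking to each other, so their product sums to $1$. What remains is
exactly \eqref{eq:null}. Thus $Q$ is a probability distribution under which the
transcripts of corner $1$ are distributed as in $\U$, and
\[
  \varepsilon_\tau
  \le\E_{\UT}\max\Bigl\{0,\,1-\frac{g(V_2)}{f(V_2)}\cdot\frac{g(V_3)}{f(V_3)}\Bigr\}
  \le\E_{\UT}\bigl[\phi(V_2)+\phi(V_3)\bigr].
\]
Together with \eqref{eq:phi}, this proves \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\varepsilon=2^{S+2}\delta$. Whether a corner is quiet, and whether its entry
accepts, are determined by the corner and its two transcripts.

By \eqref{eq:success} and Lemmas~\ref{lem:couple} and~\ref{lem:route}, the root of
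$\U$ accepts with probability at most $0.35+o(1)$. By Lemma~\ref{lem:hide}, the
root of $\UT$ accepts with probability at most $0.35+\varepsilon+o(1)$.

By Lemmas~\ref{lem:route} and~\ref{lem:hide}, all three corners of $\UT$ are quiet
with probability at least $1-3\varepsilon-o(1)$. In that case no packet sent within
distance $qR$ of the root is dropped. If $\UT$ also matches $G$, then $q$
applications of Lemma~\ref{lem:faithful}, starting from $m=qR$, show that the root
is faithful at the end. It is named after a vertex of the triangle, so by
\eqref{eq:success} it accepts with probability at least $0.65-3\varepsilon-o(1)$.

Hence $4\varepsilon\ge0.3-o(1)$, and so $\beta=\Omega(d)$. By
Lemma~\ref{lem:traffic}, $L=\Omega(d^2/\log n)$.
\end{proof}

\section{Fast Multiplication without Support for Sparser Products}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $d\le D\le d^2$, and suppose that the Boolean product $\bar A\bar B$ is
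promised to lie in $\US(D)$. There is a deterministic algorithm that solves
uniformly $d$-sparse matrix multiplication without support, over any semiring, in
$\tO((dD)^{2/3})$ rounds and polylogarithmically many phases.
\end{theorem}

\subsection{Overview}

Like \cite{gsv}, we separate the work into clusters and a cheap remainder. Their
clusters are dense rectangles of the public output mask. Ours are sets of middle
indices that occur in a common row of $A$, and a hitting set finds them at runtime.
The promise ensures that such a cluster touches at most $D$ columns of $B$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Set $a=\lceil(dD)^{1/3}\rceil$, so that $a\le d\le a^2$ and $d^2\le dD\le a^3$. We
use Lemma~\ref{lem:tools} with $\Lambda=a^2$. For a middle index $j$, let
$I_j=\{i:\bar A_{ij}=1\}$ and $K_j=\{k:\bar B_{jk}=1\}$.

\paragraph{Step 1.~Compute the light products.}
The indices $j$ with $|I_j|,|K_j|\le a$ give at most $na^2$ products
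$A_{ij}B_{jk}$. We form all of them by one join. Below we handle the indices with
$|I_j|>a$. The remaining indices have $|K_j|>a$, and are handled in the same way
with the roles of rows and columns exchanged.

\paragraph{Step 2.~Cluster the heavy indices.}
Gather each set $I_j$ on one machine. By Lemma~\ref{lem:hit}, find a set of
$O((n/a)\log n)$ rows that meets every $I_j$ with $|I_j|>a$. Each such $j$ takes
one of these rows in $I_j$ as its \emph{leader}. Split the indices with a common
leader into as few clusters of size at most $a$ as possible. There are
$O((n/a)\log n)$ clusters.

For a cluster $J$, let $I_J$ and $K_J$ be the unions of $I_j$ and of $K_j$ over
$j\in J$. If $i$ is the leader, then $K_J$ is contained in row $i$ of
$\bar A\bar B$. Hence $|K_J|\le D$, and at most $dD\le a^3$ requested positions lie
in these columns. A join lists these positions for all clusters, which gives
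$O(na^2\log n)$ records. A second join keeps those whose row is in $I_J$.

\paragraph{Step 3.~Compute the clustered products.}
A cluster has at most $ad$ entries of $A$, with at most $a$ in any row. By prefix
sums, split $I_J$ into at most $2d/a$ parts with at most $2a^2$ of these entries
each. Split $K_J$ in the same way with respect to $B$. There are at most
$4d^2/a^2\le4a$ pairs of a row part and a column part. Cut the requested positions
of each pair into as few chunks of size at most $a^2$ as possible. The cluster then
has at most $5a$ chunks.

A \emph{task} is a chunk together with the input entries of its two parts. There
are $O(n\log n)$ tasks, each with $O(a^2)$ records. We form them by joins and
gather each on one machine. That machine computes $\sum_{j\in J}A_{ij}B_{jk}$ for
every position $(i,k)$ of the chunk.

Every product needed for a requested entry has now been counted exactly once. Sort
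the $\tO(na^2)$ products and partial sums by position, add them, and join the totals
with the requested positions; a position without contributions gets the value $0$.
Pad the requested positions of each row to exactly $d$ records and sort by row. The
results are then in publicly known places, from which they are sent to their rows.
In total we used Lemmas~\ref{lem:tools} and~\ref{lem:hit} a constant number of
times, so the algorithm takes $\tO(a^2)=\tO((dD)^{2/3})$ rounds. \qed

\section*{AI Methodology}
The results and the text of this manuscript were produced by an AI system. The
proofs have not been formalized in a proof assistant.

\end{document}
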